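# The limits of posterior sampling with a confident prior in linear mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Luo (2024) bound the Bayesian regret of posterior sampling reinforcement learning (PSRL) in terms of the prior covariance, and argue for informative priors built from pre-trained models. We ask how much such a prior helps when the pre-trained model is correct with probability $1-\varepsilon$. For linear mixture MDPs with $d$ features, horizon $H$ and $T$ interactions, the optimal worst-case Bayesian regret is $\widetilde\Theta\big((\sqrt{\varepsilon d}+\varepsilon d)H\sqrt T\big)$ once $\varepsilon T\ge\mathrm{poly}(d,H)$. PSRL misses this rate even with the correct prior, exact inference and exact planning. Its worst case over instances and history-dependent tie-breaking rules is $\widetilde\Theta(d\sqrt\varepsilon\,H\sqrt T)$. On another instance, every tie-breaking rule incurs $\Omega(d^{3/4}\sqrt\varepsilon\,H\sqrt T)$. Both hard instances satisfy all the assumptions of Li and Luo. Thus PSRL, although minimax optimal over all priors, loses a power of the dimension on confident ones.

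## 1 Introduction

A main attraction of PSRL is that existing knowledge enters through the prior. Li and Luo (2024) quantified this for linear mixture MDPs. If the stage parameters are independent with prior covariances $\Gamma_{1,h}$, they bound the Bayesian regret over $L=T/H$ episodes by
$$
\sqrt{2dH^3L\sum_h\log\det(I+L\Gamma_{1,h})}.\tag{1}
$$

**Motivation.** The simplest prior that a pre-trained model provides puts mass $1-\varepsilon$ on that model and spreads the rest over ways in which it could be wrong. Its covariance is of order $\varepsilon$, so (1) improves only inside a logarithm while $\varepsilon L$ is large. The cause could lie in the analysis, in the algorithm or in the problem.

**Important Question.**

> *How small can the regret be when a given model is probably correct, and does PSRL achieve it?*

### 1.1 Key Contributions

The table shows worst-case Bayesian regret divided by $H\sqrt T$, for large $\varepsilon L$ and up to logarithms.

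| | Lower bound | Upper bound |
|---|---|---|
| Best algorithm (Theorem 1) | $\sqrt{\varepsilon d}+\varepsilon d$ | $\sqrt{\varepsilon d}+\varepsilon d$ |
| PSRL, worst tie-breaking (Theorem 2) | $d\sqrt\varepsilon$ | $d\sqrt\varepsilon$ |
| PSRL, every tie-breaking (Theorems 2, 3) | $d^{3/4}\sqrt\varepsilon$ | $d\sqrt\varepsilon$ |

So the dependence of (1) on $\varepsilon$ improves to $\sqrt\varepsilon$. No analysis that allows an arbitrary optimal policy for the sampled model can beat the second row, and no analysis of PSRL can reach the first.

### 1.2 Preview of Technical Novelty

*Testing versus learning.* An agent with a confident prior mainly has to test its model. Heuristically, an error of size $\Delta$ has size $\Delta/\sqrt d$ along a random direction, so repeating one direction detects it in $d/\Delta^2$ trials. PSRL draws a new direction each time. Its evidence then accumulates as in a chi-square test, which takes $d^{3/2}/\Delta^2$ trials (Ingster and Suslina, 2003).

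*Cancelling posterior feedback.* The directions drawn by PSRL lean toward earlier successes, which can speed up detection. We cancel this effect with a payoff matrix $\Lambda$ satisfying $\operatorname{Tr}\Lambda^3=0$. A small error-correcting code keeps the optimal action unique.

*Hiding evidence through ties.* A second construction lets PSRL choose optimal actions orthogonal to the posterior mean of the error. Such actions leave the Bayes factor unchanged, and detection takes $d^2/\Delta^2$ trials.

### 1.3 Related Works

**Linear function approximation.** The minimax regret of linear mixture MDPs is $\widetilde\Theta(dH\sqrt T)$ (Zhou et al., 2021). Goo and Hong (2026) show that PSRL attains it to leading order under arbitrary priors. That rate does not decrease with $\varepsilon$.

**Prior-dependent analysis.** Existing bandit bounds use the prior's entropy (Russo and Van Roy, 2016), covariance (Hamidi and Bayati, 2021; Zhu et al., 2026) or mixture structure (Hong et al., 2022). The closest work is Liu and Li (2016). They establish the $\sqrt{\varepsilon T}$ scaling of Thompson sampling for two actions and two models, and propose linear models as a next step. Lattimore (2015) determines the price of favouring one arm in a finite bandit.

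**Suboptimality of posterior sampling.** Posterior sampling can fail by ignoring informative actions that are never optimal (Russo and Van Roy, 2018; see also Foster et al., 2023). Theorem 3 has a different cause. In its instance, every policy maximizes the expected return under some model in the support of the prior.

## 2 Preliminaries

**Linear mixture MDPs.** There are $L$ episodes with stages $h=0,\dots,H-1$, and $T=HL$. The state and action spaces are finite, and no bound depends on their sizes. Write $x=(h,s,a)$. The initial distribution, the rewards $R(x)\in[0,1]$ and the features $\phi(s'\mid x)\in\mathbb R^d$ are known. A model $M$ is a tuple $\Theta=(\theta_0,\dots,\theta_{H-1})$ for which
$$P_{\theta_h}(s'\mid x)=\langle\theta_h,\phi(s'\mid x)\rangle$$
is a transition kernel. Put $\phi_V(x)=\sum_{s'}\phi(s'\mid x)V(s')$.

For a deterministic Markov policy $\pi$, let $V^M_{\pi,h}$ be its value function and $\bar V^M_\pi$ its expected return. The simulation lemma (Li and Luo, 2024, Lemma 1) states that
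$$
\bar V^M_\pi-\bar V^{M'}_\pi=\sum_h\mathbb E^M_\pi\big\langle\theta_h-\theta'_h,\ \phi_{V^{M'}_{\pi,h+1}}(x_h)\big\rangle.\tag{2}
$$

**Bayesian regret and PSRL.** With $M$ drawn from the prior, an algorithm that plays $\pi_1,\dots,\pi_L$ has Bayesian regret
$$\mathfrak{BR}=\mathbb E\sum_{\ell=1}^L\Big(\max_\pi\bar V^M_\pi-\bar V^M_{\pi_\ell}\Big).$$
PSRL draws $\hat M_\ell$ from the posterior and plays a policy optimal for $\hat M_\ell$. A *tie-breaking rule* selects this policy as a function of $\hat M_\ell$ and the observed history.

**Definition 1 (Confident prior).** Let $0<\varepsilon\le1/2$. A prior is *$\varepsilon$-confident* if $\mathbb P(M=M^0)\ge1-\varepsilon$ for some *nominal model* $M^0$.

**Notations.** The letters $c,C$ denote positive universal constants that may change between lines. Unmarked norms are Euclidean or operator norms. The notation $\widetilde O$ hides powers of $\iota=\log(8dHLB)$, with $B$ as below.

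## 3 Bayesian regret bounds under confident priors

The assumptions are those of Li and Luo.

**Assumption 1.** $\|\phi_V(x)\|\le1$ for all $x$ and all $V$ with values in $[0,1]$.

**Assumption 2.** The parameters $\theta_0,\dots,\theta_{H-1}$ are independent under the prior.

**Assumption 3.** $\|\theta_h\|\le B$ for all $h$.

An *instance* is a linear mixture MDP with an $\varepsilon$-confident prior satisfying Assumptions 1 and 3. The instances in our lower bounds have $B=2$ and may depend on $d,H,L,\varepsilon$.

> **Theorem 1 (Optimal rate).**
> (a) On every instance, Algorithm 1 below, which uses only $M^0$, $\varepsilon$ and $B$ from the prior, has
> $$\mathfrak{BR}=\widetilde O\big((\sqrt{\varepsilon d}+\varepsilon d)H\sqrt T+d^{5/2}H^{7/2}\big).$$
> (b) If $d,H\ge2$ and $\varepsilon L\ge d^2H$, there is an instance on which every algorithm has
> $$\mathfrak{BR}\ge c(\sqrt{\varepsilon d}+\varepsilon d)H\sqrt T.$$
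> For $\varepsilon\le1/d$ the instance also satisfies Assumption 2.

The two parts match up to logarithms when $\varepsilon L\ge d^4H^4$.

> **Theorem 2 (Worst-case rate of PSRL).**
> (a) On every instance and with every tie-breaking rule, PSRL has $\mathfrak{BR}\le C\iota\,d\sqrt\varepsilon\,H\sqrt T$.
>
> (b) If $d,H\ge2$ and $\varepsilon L\ge d^2H$, there are an instance satisfying Assumption 2 and a tie-breaking rule for which PSRL has $\mathfrak{BR}\ge c\,d\sqrt\varepsilon\,H\sqrt T$.

> **Theorem 3 (No tie-breaking rule is optimal).** If $d\ge8$, $H\ge2$ and $\varepsilon L\ge d^{9/2}H$, there is an instance satisfying Assumption 2 on which PSRL, with every tie-breaking rule, has
> $$\mathfrak{BR}\ge c\,d^{3/4}\sqrt\varepsilon\,H\sqrt T.$$

**Remark 1 (Separation on a single instance).** Let $\varepsilon\le1/d$ and $\varepsilon L\ge d^{9/2}H^4$. The regret of PSRL exceeds that of Algorithm 1 by a factor $\widetilde\Omega(\sqrt d)$ in Theorem 2(b), and by a factor $\widetilde\Omega(d^{1/4})$ in Theorem 3. This already happens with $H=2$ and $L$ polynomial in $d$.

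**Comparison with Li and Luo (2024) and Goo and Hong (2026).** A confident prior has $\Gamma_{1,h}\preceq4\varepsilon B^2I$, so (1) gives $O\big(dH^{3/2}\sqrt{T\log(1+4\varepsilon LB^2)}\big)$. For $\varepsilon L\ge1$ and up to logarithms, Theorem 2(a) is smaller by a factor $\sqrt{H/\varepsilon}$, and it needs no independence. Its proof also covers $\varepsilon=1$, where it gives the rate of Goo and Hong with no additive term.

## 4 A model-testing perspective of posterior sampling

### 4.1 Probe MDPs

Fix $k\le d-1$. Take a finite set $\mathcal U\subset\mathbb R^k$ of *probes* and a finitely supported distribution $\nu$ of *errors* $z\in\mathbb R^k$. We require numbers $\alpha,\Delta>0$ such that, for all probes $a$ and errors $z$,
$$
\|a\|\le\alpha,\qquad\alpha\|z\|\le\tfrac12,\qquad\max_{a'\in\mathcal U}\langle a',z\rangle=\Delta.\tag{3}
$$

Let $m=\lfloor H/2\rfloor$. The states are $-1,0,+1$, and episodes start at $0$. This is a waiting state, as in Domingues et al. (2021).

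- In state $0$ at a stage $h<m$, the agent may pass, earning $\Delta/8$ and staying at $0$.
- It may instead play a probe $a$, earning nothing and moving to $y\in\{\pm1\}$ with probability $(1+y\langle a,z_h\rangle)/2$.
- All other transitions are self-loops.
- At stages $h\ge m$, the states $-1,0,+1$ pay $0,\ \frac12+\frac\Delta8,\ 1$. All remaining rewards are zero.

Under the prior, $z_0,\dots,z_{m-1}$ are independent. Each is drawn from $\nu$ with probability $p=\varepsilon/m$ and is zero otherwise. Set $z_h=0$ for $h\ge m$. The nominal model has all $z_h=0$, and we call its kernel $P^0$.

Take
$$
\phi(s'\mid x)=\tfrac1{\sqrt2}\big(P^0(s'\mid x),\ s'a/\alpha\big),\qquad\theta_h=\sqrt2\,(1,\ \alpha z_h/2),
$$
with the second block of $\phi$ set to zero unless $x$ plays a probe from state $0$ before stage $m$. Pad with zeros to dimension $d$. The prior is $\varepsilon$-confident, and Assumptions 1–3 hold with $B=2$.

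Relative to always passing, playing $a$ at stage $h$ changes the expected return by
$$
\tfrac12(H-m)\langle a,z_h\rangle-\tfrac18(H-h)\Delta.\tag{4}
$$
If $\langle a,z_h\rangle=0$, this is at most $-H\Delta/16$. If $\langle a,z_h\rangle=\Delta$, it is at least $H\Delta/8$ and strictly increasing in $h$. Hence an optimal policy never probes in $M^0$. In any other model of the prior, it probes the last stage with $z_h\ne0$, using a maximizer of $\langle a,z_h\rangle$.

### 4.2 From slow testing to regret

The *probe process* describes the successive probes of one stage when $M^0$ is true. Let $Y_1,Y_2,\dots$ be independent fair signs, and define
$$
Z_n=\sum_z\nu(z)\prod_{i\le n}(1+Y_i\langle a_i,z\rangle),\qquad
\nu_n(z)=\frac{\nu(z)}{Z_n}\prod_{i\le n}(1+Y_i\langle a_i,z\rangle).
$$
To obtain $a_{n+1}$, draw $\hat z\sim\nu_n$ and select a maximizer of $\langle a,\hat z\rangle$ by a rule depending on $(\hat z,\nu_n)$. Write $\mathbb E_n$ for expectation given the first $n$ steps, and $\bar z_n$ for the mean of $\nu_n$. The Bayes factor $Z_n$ is a martingale, because
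$$
Z_{n+1}=Z_n\big(1+Y_{n+1}\langle a_{n+1},\bar z_n\rangle\big).\tag{5}
$$

**Definition 2.** The process is *$N$-blind* if $\mathbb P(\min_{n\le N}Z_n\ge1/2)\ge3/4$.

**Lemma 1.** Let $\tau$ be a stopping time with $\mathbb P(\tau\le N)\le1/8$. Suppose that $\mathbb E_n\langle a_{n+1},\bar z_n\rangle^2\le1/(100N)$ whenever $n<\tau\wedge N$ and $Z_n\ge1/2$. Then the process is $N$-blind.

*Proof.* Let $\sigma$ be the minimum of $\tau$, $N$ and the first time that $|Z_n-1|>1/2$. By (5), $\mathbb E(Z_\sigma-1)^2\le9/400$. Hence $\mathbb P(|Z_\sigma-1|>1/2)\le9/100<1/8$. Add the probability that $\tau\le N$. ∎

**Proposition 1.** Suppose $pL\ge1$ and the process is $N$-blind for $N=\lceil pL\rceil$. Then PSRL with the corresponding rule has
$$\mathfrak{BR}\ge c\,(\Delta\sqrt N)\,\sqrt\varepsilon\,H\sqrt T.$$

*Proof.* The posterior is a product over stages. After $n$ probes of a stage, its error is nonzero with posterior probability $pZ_n/(1-p+pZ_n)$, and it then has law $\nu_n$. Under $M^0$ we can therefore generate PSRL from $m$ independent copies of the probe process. Each episode draws the set of nonzero stages and, if the set is nonempty, advances the copy of the last one.

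Let $\bar n$ be the expected total number of probes under $M^0$. Let $J_\ell$ count the stages whose Bayes factor is at least $1/2$ before episode $\ell$. A stage is uncounted only if its copy falls below $1/2$ within $N$ steps, or if it is probed more than $N$ times. By Markov's inequality,
$$\mathbb EJ_\ell\ge3m/4-\bar n/N.$$
Episode $\ell$ contains a probe with conditional probability at least $1-(1-p/2)^{J_\ell}\ge pJ_\ell/4$. Summing over episodes gives $\bar n\ge3\varepsilon L/16-\bar n/4$, so $\bar n\ge3\varepsilon L/20$.

Each probe costs at least $H\Delta/16$ under $M^0$, which has prior mass at least $1/2$. Thus $\mathfrak{BR}\ge c\,\varepsilon T\Delta$. The claim follows from $N\le6\varepsilon L/H$. ∎

### 4.3 Two blind processes

**Proposition 2.** If $N\ge k^2$, there are $\mathcal U,\nu$ satisfying (3) with $\Delta\sqrt N\ge ck$, and a selection rule under which the process is $N$-blind.

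**Proposition 3.** If $k$ is a positive multiple of $7$ and $N\ge k^{9/2}$, there are $\mathcal U,\nu$ satisfying (3) with $\Delta\sqrt N\ge ck^{3/4}$, such that every error has a unique best probe and the process is $N$-blind.

Both are proved in Appendix A. Since $pL\ge2\varepsilon L/H$, Propositions 1 and 2 with $k=d-1$ give Theorem 2(b). Propositions 1 and 3 with $k=7\lfloor(d-1)/7\rfloor$ give Theorem 3, because the only remaining ties concern actions that have no effect.

### 4.4 Testing before learning

For the true model $M$, define the model error and the nominal gap of a policy by
$$e(\pi)=\bar V^M_\pi-\bar V^{M^0}_\pi,\qquad g(\pi)=v^0-\bar V^{M^0}_\pi,\qquad\text{where }v^0=\max_\pi\bar V^{M^0}_\pi.$$

**Proposition 4 (Model test).** For every nonempty policy set $\Pi$ and $u\in(0,H]$, there is a test that plays only policies in $\Pi$ and lasts
$$n(u)=\widetilde O\big(dH^3/u^2+d^{5/2}H^{7/2}/u\big)$$
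episodes. If $n(u)\le L$, then, except with probability $O(\iota/L)$, it accepts when $M=M^0$ and rejects when $\max_{\pi\in\Pi}|e(\pi)|\ge u/4$.

**Algorithm 1 (Test, then learn).** Put $u_*=\sqrt{dH^3/(\varepsilon L)}$. Stop whenever $L$ episodes have been played.

1. For $u=H,H/2,\dots$, up to and including the first $u\le u_*$, run the test with accuracy $u$ on $\Pi_u=\{\pi:g(\pi)\le u\}$.
2. At the first rejection, switch to the optimistic algorithm of Appendix B.2, started afresh.
3. If all tests accept, play an optimal policy of $M^0$ from then on.

Appendix B proves Proposition 4 and both upper bounds. Appendix C proves Theorem 1(b).

## 5 Discussions

- Under a confident prior, resampling in every episode has a statistical cost. Algorithm 1 gains by playing the same exploratory policy many times.
- For tie-breaking rules that ignore the history, we have not determined the exact exponent of $d$. Theorems 2 and 3 place it in $[3/4,1]$ for small $\varepsilon$, against the optimal $1/2$.
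- Algorithm 1 serves to identify the optimal rate. We do not claim that it is computationally efficient or that its additive term is necessary.

## A Proofs of the propositions in Section 4.3

### A.1 Proof of Proposition 2

**Construction.** Hoeffding's inequality for random sign vectors and a union bound give a set $\mathcal W\subset\mathbb R^k$ of $\lfloor e^{k/4096}\rfloor$ unit vectors with $|\langle\chi,\chi'\rangle|\le1/32$ for $\chi\ne\chi'$. Let $\Delta=c_1k/\sqrt N$ for a small constant $c_1\le1/4$. The error is $z=\Delta\chi$, with $\chi$ uniform on $\mathcal W$.

Given the sample $\hat z=\Delta\chi$, the rule plays $\chi$ if $\bar z_n=0$. Otherwise put $v=\bar z_n/\|\bar z_n\|$ and $t=\langle\chi,v\rangle$, and play
$$
a=\frac{\chi-tv}{1-t^2}\quad\text{if }|t|\le\tfrac14,\qquad a=\chi\quad\text{if }|t|>\tfrac14.
$$
In every case $\|a\|\le2$ and $\langle a,\chi\rangle=1$. For $\chi'\neq\chi$ we have $\langle a,\chi'\rangle\le\frac{16}{15}(\frac1{32}+\frac14)<1$.

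Let $\mathcal U$ consist of $\mathcal W$ and the finitely many vectors that the rule can output within $\max(N,L)$ steps. Then (3) holds with $\alpha=2$, and the rule always selects a maximizer.

**Few samples move the Bayes factor.** If $|t|\le1/4$, then $\langle a,\bar z_n\rangle=0$. Suppose $j\ge1$ elements of $\mathcal W$ have $|t|>1/4$. The norm of their Gram matrix exceeds $j/16$ and is at most $1+j/32$. Hence $j<32$.

**Those samples are unlikely.** The martingale $\xi_n=\Delta\sum_{i\le n}Y_ia_i$ satisfies $\mathbb E\|\xi_N\|^2\le4c_1^2k^2$. Let $\tau$ be the first time that $\|\xi_n\|>k/8192$. Doob's inequality gives $\mathbb P(\tau\le N)\le1/8$ for small $c_1$.

If $n<\tau$ and $Z_n\ge1/2$, the inequality $1+s\le e^s$ gives, for every $\chi$,
$$\nu_n(\Delta\chi)\le\frac{2e^{\|\xi_n\|}}{|\mathcal W|}\le4e^{-k/8192}.$$
Therefore
$$\mathbb E_n\langle a_{n+1},\bar z_n\rangle^2\le128\,\Delta^2e^{-k/8192}=\frac{128\,c_1^2\,k^2e^{-k/8192}}N.$$
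Since $k^2e^{-k/8192}$ is bounded, Lemma 1 applies for a small universal $c_1$. ∎

### A.2 Proof of Proposition 3

**Construction.** The simplex code consists of the eight words
$$\big((-1)^{\langle b,j\rangle}\big)_{j\in\mathbb F_2^3\setminus\{0\}},\qquad b\in\mathbb F_2^3.$$
A uniform word has mean zero and identity covariance. Distinct words differ in exactly four coordinates.

Let $\mathcal W\subset\{\pm1\}^k$ be the product of $k/7$ copies of this code. Let $\Lambda$ be diagonal, with entries $(1,1,1,1,1,1,-6^{1/3})$ on each block. Then
$$\|\Lambda\|\le2,\qquad\operatorname{Tr}\Lambda\ge k/2,\qquad\operatorname{Tr}\Lambda^3=0.$$

For a small constant $c_2\le1/16$, define $\delta>0$ by
$$N\delta^2\sqrt k=c_2,\qquad\text{so that}\qquad\delta\le\sqrt{c_2}\,k^{-5/2}.\tag{6}$$
Take $\mathcal U=\mathcal W$ and $z=\delta\Lambda\chi$, with $\chi$ uniform on $\mathcal W$.

Each block on which $a$ and $\chi$ differ contributes at least $2(3-6^{1/3})>0$ to $\chi^\top\Lambda\chi-a^\top\Lambda\chi$. So the unique best probe is $a=\chi$. Condition (3) holds with $\alpha=\sqrt k$ and $\Delta=\delta\operatorname{Tr}\Lambda$, and $\Delta\sqrt N\ge\sqrt{c_2}\,k^{3/4}/2$.

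We regard $\nu_n$ as a law on $\mathcal W$, so that $a_{n+1}\sim\nu_n$. The constants $C$ below do not depend on $c_2$.

**The posterior before a stopping time.** Put
$$v_i=\delta\Lambda a_i,\qquad w_n=\sum_{i\le n}Y_iv_i,\qquad G_n=\sum_{i\le n}(v_iv_i^\top-\delta^2\Lambda^2).$$
We have $|\log(1+s)-s+s^2/2|\le|s|^3$ for $|s|\le1/2$. Also $N(2\delta k)^3\le1$ by (6), and $\chi^\top\Lambda^2\chi$ is constant on $\mathcal W$. Hence for $n\le N$,
$$\nu_n(\chi)\propto\exp\big(\langle w_n,\chi\rangle-\tfrac12\chi^\top G_n\chi+r_n(\chi)\big),\qquad|r_n|\le1.$$

Let $\tau$ be the first time that one of the following fails:
$$
\|w_n\|_4\le1,\qquad\|G_n\|_F\le\tfrac1{200},\qquad\|G_nw_n\|\le1,\qquad|w_n^\top\Lambda w_n|\le k^{1/4}.\tag{7}
$$
Fix $n<\tau\wedge N$. Then $\|w_n\|^2\le\sqrt k$. By Lemma 3 in Appendix D, the mean $\bar\chi_n$ of $\nu_n$ satisfies $\|\bar\chi_n-w_n\|\le C$, and
$$\mathbb E_n[a_{n+1}a_{n+1}^\top]\preceq2w_nw_n^\top+CI.$$

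Define $S_n$ by $\mathbb E_n[v_{n+1}v_{n+1}^\top]=\delta^2S_n$. Then $0\preceq S_n\preceq2\Lambda w_nw_n^\top\Lambda+CI$, and so
$$
\|S_n\|_F\le C\sqrt k,\qquad w_n^\top S_nw_n\le C\sqrt k,\qquad\|S_nw_n\|\le C\sqrt k.\tag{8}
$$
The second bound uses the last condition in (7). The third follows from $\|Sw\|^2\le\|S\|\,w^\top Sw$. Consequently
$$
\mathbb E_n\langle a_{n+1},\bar z_n\rangle^2=\delta^2\,\bar\chi_n^\top S_n\bar\chi_n\le C\delta^2\sqrt k=Cc_2/N.\tag{9}
$$

**The stopping time is late.** Let $\sigma=\tau\wedge N$. We bound the four quantities in (7) at time $\sigma$. Abbreviate $v=v_{n+1}$ and $Y=Y_{n+1}$, and note that $\|v\|^2\le4\delta^2k$.

1. Each coordinate of $w_n$ is a simple random walk with step size at most $2\delta$. Thus
$$\mathbb E\|w_\sigma\|_4^4\le\mathbb E\|w_N\|_4^4\le48k(N\delta^2)^2=48c_2^2.$$

2. The increment of $G_n$ has conditional mean $\delta^2(S_n-\Lambda^2)$, of Frobenius norm at most $C\delta^2\sqrt k$. Its conditional variance in that norm is at most $(4\delta^2k)^2$. Thus
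$$\mathbb E\|G_\sigma\|_F\le Cc_2+4\sqrt N\delta^2k\le Cc_2.$$

3. The increment of $G_nw_n$ is
$$Y\,G_{n+1}v+(vv^\top-\delta^2\Lambda^2)w_n.$$
The first term has conditional mean zero. Its conditional second moment is at most $2\delta^2\|G_n\|_F^2\|S_n\|+C\delta^6k^3\le C\delta^2\sqrt k$. By (8), the second term has conditional mean of norm at most $C\delta^2\sqrt k$. Its conditional variance is at most $4\delta^4k\,w_n^\top S_nw_n\le C\delta^2\sqrt k$. Thus
$$\mathbb E\|G_\sigma w_\sigma\|\le C\sqrt{c_2}.$$

4. The increment of $w_n^\top\Lambda w_n$ is $2Y\langle v,\Lambda w_n\rangle+v^\top\Lambda v$. The choice of $\Lambda$ removes the drift:
$$v^\top\Lambda v=\delta^2a_{n+1}^\top\Lambda^3a_{n+1}=\delta^2\operatorname{Tr}\Lambda^3=0.$$
The remaining martingale difference has conditional variance at most $16\delta^2\|S_n\|\|w_n\|^2\le C\delta^2k$. Thus
$$\mathbb E(w_\sigma^\top\Lambda w_\sigma)^2\le Cc_2\sqrt k.$$

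If $\tau\le N$, one of the conditions (7) fails at time $\sigma$. Markov's inequality gives $\mathbb P(\tau\le N)\le C\sqrt{c_2}$. Together with (9), this verifies the hypotheses of Lemma 1 for a small universal $c_2$. ∎

## B Proofs of the upper bounds

Let $D(p,q)=\|\sqrt p-\sqrt q\|$ be the Hellinger distance. Let $D_\pi(M,M')$ be this distance between the laws of the trajectory $(x_0,\dots,x_{H-1},s_H)$ under $\pi$. By Cauchy–Schwarz,
$$
|\mathbb E_pf-\mathbb E_qf|\le D(p,q)\sqrt{2\mathbb E_pf^2+2\mathbb E_qf^2}.\tag{10}
$$
Centring $f$ shows that the left side is at most $H\,D(p,q)$ when $0\le f\le H$.

We also use the subadditivity of squared Hellinger distance for sequentially generated variables (Foster et al., 2024). For trajectories it reads
$$
D_\pi^2(M,M')\le7\,\mathbb E^M_\pi\sum_hD^2\big(P_{\theta_h}(\cdot\mid x_h),P_{\theta'_h}(\cdot\mid x_h)\big).\tag{11}
$$
All models in this appendix satisfy Assumption 3.

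### B.1 Bounding cumulative Hellinger width

**Lemma 2.** There are nonempty sets of models $\mathcal C_\ell$, each determined by the trajectories before episode $\ell$, with the following properties for every true model $M$ and every algorithm.

1. With probability at least $1-1/(4L)$, $M\in\mathcal C_\ell$ for all $\ell\le L$.
2. The widths $\omega_\ell=\max_{M'\in\mathcal C_\ell}D_{\pi_\ell}(M,M')$ satisfy $\sum_{\ell\le L}\mathbb E\,\omega_\ell^2\le\Xi:=Cd^2H\iota^2$.

The likelihood confidence sets and their use with Hellinger distance follow Liu et al. (2023) and Wang et al. (2025). The potential argument adapts that of Abbasi-Yadkori et al. (2011).

*Proof.* Let $\theta_h^*$ be the true parameters. Put $\gamma(s'\mid x)=\|\phi(s'\mid x)\|$ and $\zeta=1/(4dL^2)$. Applying Assumption 1 to the indicators of $\{\phi_j>0\}$ and $\{\phi_j<0\}$ gives $\sum_{s'}\gamma(s'\mid x)\le2d$.

**Coverage.** Fix a stage $h$. Let $\mathcal L_\ell(\theta)$ be the log-likelihood of its transitions before episode $\ell$. Write $p_i=P_{\theta_h^*}(\cdot\mid x_{i,h})$ and $D_i(\theta)=D(P_\theta(\cdot\mid x_{i,h}),p_i)$.

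Take a $\zeta$-net of the admissible parameters, of size at most $(3B/\zeta)^d$. For a net point $\theta'$ put $q_i=(P_{\theta'}+\zeta\gamma)(\cdot\mid x_{i,h})$. Since $te^{1-t}\le1$, the product
$$\prod_{i<\ell}\sqrt{\frac{q_i(s_{i,h+1})}{p_i(s_{i,h+1})}}\ \exp\Big(1-\sum_{s'}\sqrt{q_i(s')p_i(s')}\Big)$$
is a nonnegative supermartingale.

If $\|\theta-\theta'\|\le\zeta$, then $P_\theta\le q_i\le P_\theta+2\zeta\gamma$ at $x_{i,h}$. This gives $1-\sum\sqrt{q_ip_i}\ge\frac12D_i^2(\theta)-1/L$. By Ville's inequality and a union bound, with probability at least $1-1/(4L)$, all $h,\ell,\theta$ satisfy
$$
\mathcal L_\ell(\theta)-\mathcal L_\ell(\theta^*_h)+\sum_{i<\ell}D_i^2(\theta)\le\beta:=2+2\log\big(4HL(3B/\zeta)^d\big)=O(d\iota).\tag{12}
$$

Let $\mathcal C_\ell$ contain the models whose log-likelihood is within $\beta$ of the maximum at every stage. Under (12), $M\in\mathcal C_\ell$. Moreover, the stage-$h$ parameter of every member lies in
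$$\mathcal K_\ell=\Big\{\theta\text{ admissible}:\ \sum_{i<\ell}D_i^2(\theta)\le2\beta\Big\}.$$
These sets decrease with $\ell$.

**Width.** Evaluate $\phi$, $\gamma$ and $P_\theta$ at $x_{\ell,h}$, and omit next states with $\phi=0$. Define
$$
b_\ell(s')=\max_{\theta\in\mathcal K_\ell}|P_\theta(s')-p_\ell(s')|,\qquad
A_\ell=\sum_{s'}\frac{\phi\phi^\top}{p_\ell+b_\ell+\zeta\gamma},\qquad
\Sigma_\ell=B^{-2}I+\sum_{i<\ell}A_i.
$$
For $\theta\in\mathcal K_\ell$ we have $(\sqrt{P_\theta}+\sqrt{p_\ell})^2\le4(p_\ell+b_\ell)$, so $\|\theta-\theta^*_h\|_{A_\ell}^2\le4D_\ell^2(\theta)$. The same holds at all earlier indices, because the sets are nested. Hence $\|\theta-\theta_h^*\|^2_{\Sigma_\ell}\le4+8\beta\le10\beta$, and therefore $b_\ell^2\le10\beta\,\phi^\top\Sigma_\ell^{-1}\phi$.

For $\theta\in\mathcal K_\ell$, put $t=|P_\theta-p_\ell|\le b_\ell$. With the convention $0/0=0$,
$$
(\sqrt{P_\theta}-\sqrt{p_\ell})^2\le\frac{t^2}{\max(p_\ell,t)}\le\frac{2b_\ell^2}{p_\ell+b_\ell}\le\frac{2b_\ell^2}{p_\ell+b_\ell+\zeta\gamma}+2\zeta\gamma.
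$$
Summing over $s'$ and using $D^2\le2$,
$$
\max_{\theta\in\mathcal K_\ell}D_\ell^2(\theta)\le20\beta\min\{1,\operatorname{Tr}(\Sigma_\ell^{-1}A_\ell)\}+L^{-2}\le40\beta\log\frac{\det\Sigma_{\ell+1}}{\det\Sigma_\ell}+L^{-2}.
$$
Since $\operatorname{Tr}A_\ell\le2d/\zeta$, the sum over $\ell$ is $O(d^2\iota^2)$ on every sample path.

The sets $\mathcal K_\ell$ are fixed before episode $\ell$. So (11) and a sum over stages prove the second claim, with an extra term of at most $2L/(4L)$ for the failure of (12). ∎

### B.2 Optimism and the proof of Theorem 2(a)

The *optimistic algorithm* plays the policy that maximizes $\max_{M'\in\mathcal C_\ell}\bar V^{M'}_\pi$. When $M\in\mathcal C_\ell$, it loses at most $H\omega_\ell$ in episode $\ell$. Its expected regret in every model is therefore at most
$$H\sqrt{L\Xi}+H=\widetilde O(dH\sqrt T).\tag{13}$$

For PSRL, $\hat M_\ell$ and $M$ have the same law given the history. Hence their optimal values have equal expectations, $\mathbb P(\hat M_\ell\notin\mathcal C_\ell)\le1/(4L)$, and $\mathbb P(\hat M_\ell\ne M)\le2\varepsilon$. By Cauchy–Schwarz,
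$$
\begin{aligned}
\mathfrak{BR}&=\sum_\ell\mathbb E\big[\bar V^{\hat M_\ell}_{\pi_\ell}-\bar V^M_{\pi_\ell}\big]
\le H\sum_\ell\mathbb E\big[\mathbf 1\{\hat M_\ell\ne M\}\,D_{\pi_\ell}(M,\hat M_\ell)\big]\\
&\le H\sqrt{2\varepsilon L\,(\Xi+1)}.
\end{aligned}
$$
This proves Theorem 2(a). ∎

### B.3 Proof of Proposition 4

The test has a coarse part and a fine part, and rejects if either does.

**Coarse part.** Put $\eta^2=u/(64H^2\sqrt{dH})$. Start fresh confidence sets. For $\lceil16\Xi/\eta^2\rceil$ episodes, play the policy in $\Pi$ that maximizes the $D_\pi$-diameter of $\mathcal C_\ell$. Reject if $M^0$ is excluded from any of these sets.

If $M=M^0$, this rejects with probability at most $1/(4L)$. Suppose instead that $D_\pi(M,M^0)>\eta$ for some $\pi\in\Pi$. If both models stay in all the sets, then $\omega_\ell>\eta/2$ throughout, so $\sum\omega_\ell^2>4\Xi$. This has probability at most $1/4$. The run therefore rejects with probability at least $1/2$.

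Repeat the run $\lceil\log_2(2L)\rceil$ times, which takes $\widetilde O(d^{5/2}H^{7/2}/u)$ episodes. It remains to treat models with $D_\pi(M,M^0)\le\eta$ for all $\pi\in\Pi$.

**Linearization.** Define the known vectors
$$\psi(\pi)=\Big(\mathbb E^{M^0}_\pi\phi_{V^{M^0}_{\pi,h+1}}(x_h)\Big)_{h<H}\in\mathbb R^{dH}.$$
By (2), $e(\pi)=\sum_h\mathbb E^M_\pi f_h(x_h)$, where $f_h=\langle\theta_h-\theta^0_h,\phi_{V^{M^0}_{\pi,h+1}}\rangle$. Replacing $\mathbb E^M_\pi$ by $\mathbb E^{M^0}_\pi$ turns this sum into $\langle\Theta-\Theta^0,\psi(\pi)\rangle$.

Let $P,P^0$ be the two kernels, and let $\rho,\rho^0$ be the two laws of $x_h$. The triangle and data-processing inequalities give
$$D(\rho\otimes P,\rho\otimes P^0)\le D(\rho\otimes P,\rho^0\otimes P^0)+D(\rho^0,\rho)\le2\eta.$$
Since $|f_h(x)|\le H\,D(P(\cdot\mid x),P^0(\cdot\mid x))$, it follows that $\mathbb E_\rho f_h^2\le4H^2\eta^2$. By symmetry the same bound holds under $\rho^0$. Now (10) yields
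$$
|e(\pi)-\langle\Theta-\Theta^0,\psi(\pi)\rangle|\le4H^2\eta^2=\frac u{16\sqrt{dH}}.\tag{14}
$$

**Fine part.** By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\lambda$ on $\Pi$ with
$$\max_{\pi\in\Pi}\langle v,\psi(\pi)\rangle^2\le dH\;\mathbb E_{\pi\sim\lambda}\langle v,\psi(\pi)\rangle^2\qquad\text{for all }v\in\mathbb R^{dH}.$$
Suppose $e_*=\max_\Pi|e|\ge u/4$. Then (14) gives
$$\|e\|_{L^2(\lambda)}\ge\frac{e_*-u/8}{\sqrt{dH}}\ge\frac{e_*}{2\sqrt{dH}}.$$

We now use Levin's work-investment strategy (see Goldreich, 2017). Put $X=(e/e_*)^2\in[0,1]$ and $J=\lceil\log_2(8dH)\rceil$. Then
$$\frac1{4dH}\le\mathbb E_\lambda X\le2^{-J}+\sum_{j=1}^J2^{1-j}\lambda(X>2^{-j}).$$
So for some $j\le J$, a policy drawn from $\lambda$ has $|e(\pi)|>2^{-j/2}u/4$ with probability at least $2^j/(16dHJ)$.

For each $j\le J$, draw $\lceil16dHJ2^{-j}\iota\rceil$ policies from $\lambda$, and play each for $\lceil64\cdot2^jH^2\iota/u^2\rceil$ episodes. Reject if some average return differs from its nominal value by more than $2^{-j/2}u/8$. This takes $\widetilde O(dH^3/u^2)$ episodes.

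A suitable policy is drawn except with probability $e^{-\iota}\le1/L$. By Hoeffding's inequality, each of the at most $L$ averages is within $2^{-j/2}u/8$ of its mean except with probability $2e^{-2\iota}\le L^{-2}$. This gives both error bounds. ∎

### B.4 Proof of Theorem 1(a)

Since $u_*\ge H/\sqrt L$, there are $O(\iota)$ levels. The event that a completed test violates its guarantee contributes $\widetilde O(H)$ to the regret. We work outside this event.

Suppose the levels $H,\dots,u$ have accepted. For any policy $\pi$, let $u'$ be the smallest of these levels with $g(\pi)\le u'$. Either $u'=u$ or $g(\pi)>u'/2$, so
$$\bar V^M_\pi\le v^0-g(\pi)+u'/4\le v^0+u/4.$$
Every $\pi\in\Pi_u$ has $\bar V^M_\pi\ge v^0-5u/4$, and hence regret at most $3u/2$ per episode.

Applying this to the preceding level shows that each episode at level $u$ costs at most $3u$. At level $H$ this is trivial. All the tests, including an unfinished one, therefore cost at most
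$$\sum_u3u\,n(u)=\widetilde O\big(dH^3/u_*+d^{5/2}H^{7/2}\big).$$

After the tests, the regret is zero if $M=M^0$. Otherwise, which has probability at most $\varepsilon$, its expectation is at most $\frac32u_*L+\widetilde O(dH\sqrt T)$ by (13). The theorem follows because $dH^3/u_*=\varepsilon u_*L=\sqrt{\varepsilon d}\,H\sqrt T$. ∎

## C Proof of Theorem 1(b)

Let $k=d-1$. We give one instance for each term and use the one whose term is larger. For $\varepsilon\le1/d$ this is the first, which satisfies Assumption 2.

**The term $\sqrt{\varepsilon d}\,H\sqrt T$.** The argument follows Lattimore (2015). Take the probe MDP whose probes are the standard basis vectors and whose error is $\Delta$ times a uniform basis vector. There are $K=mk$ pairs of a stage and a probe. Put $\Delta=\frac12\sqrt{K/(\varepsilon L)}\le\frac12$.

Let $n_j$ count the episodes that use pair $j$. Let $M^j$ be the model in which only this pair differs from $M^0$. Its prior mass is at least $\varepsilon/(2K)$.

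If $\sum_j\mathbb E^{M^0}n_j\ge\varepsilon L/16$, then (4) gives $\mathfrak{BR}\ge c\,\varepsilon T\Delta$. Otherwise at least half of the pairs have $\mathbb E^{M^0}n_j\le\varepsilon L/(8K)$. For each of them,
$$\mathbb P^{M^0}(n_j\ge L/2)\le\tfrac18,\qquad\mathrm{KL}(\mathbb P^{M^0}\,\|\,\mathbb P^{M^j})\le\Delta^2\,\mathbb E^{M^0}n_j\le\tfrac1{32}.$$
Pinsker's inequality gives $\mathbb P^{M^j}(n_j<L/2)\ge3/4$. By (4), each episode that avoids pair $j$ loses at least $H\Delta/8$ in $M^j$. In both cases,
$$\mathfrak{BR}\ge c\,\varepsilon T\Delta\ge c\sqrt{\varepsilon d}\,H\sqrt T.$$

**The term $\varepsilon dH\sqrt T$.** We put mass $\varepsilon$ on a version of the hard family of Zhou et al. (2021). Episodes start in state $0$. At a stage $h<m$, an action $a\in\{\pm1\}^k$ moves from $0$ to an absorbing state with probability $q_h=(1+\langle a,z_h\rangle)/(2m)$. All other transitions are self-loops. The only reward is $1$, paid in the absorbing state at stages $h\ge m$.

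With probability $1-\varepsilon$, all $z_h$ vanish. Otherwise they are independent and uniform on $\{\pm\delta\}^k$, where $\delta^2=m/(32L)$, so that $\delta k\le1/2$. Assumptions 1 and 3 hold with features $\frac1{\sqrt2}(P^0,\pm a/\sqrt k)$ and parameters $\sqrt2\,(1,\sqrt k\,z_h/(2m))$, as in Section 4.1.

A policy has value $(H-m)\big(1-\prod_h(1-q_h)\big)$, where $\frac1{4m}\le q_h\le\frac3{4m}$. Every partial derivative in $q_h$ is at least $m/4$. So each of the $mk$ action signs that disagrees with the corresponding sign of $z_h$ costs at least $\delta/4$.

Flipping one sign of one $z_h$ changes the law of the history by KL divergence at most $L(\delta/m)^2\cdot16m=1/2$. Given $M\ne M^0$, Pinsker's inequality then shows that each sign is wrong with probability at least $1/4$ in each episode. Thus
$$\mathfrak{BR}\ge\varepsilon Lmk\delta/16\ge c\,\varepsilon dH\sqrt T.\qquad∎$$

## D Technical lemma

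**Lemma 3.** Let $\mathcal W$ be the product of simplex codes in Appendix A.2. Let $\mu$ be a law on $\mathcal W$ with
$$\mu(\chi)\propto\exp\big(\langle w,\chi\rangle-\tfrac12\chi^\top G\chi+r(\chi)\big),$$
where $G$ is symmetric, $|r|\le1$, $\|w\|_4\le1$, $\|G\|_F\le1/200$ and $\|Gw\|\le1$. Then
$$\mathbb E_\mu[(\chi-w)(\chi-w)^\top]\preceq CI.$$

*Proof.* Let $\tilde\mu(\chi)\propto e^{\langle w,\chi\rangle}$ on $\mathcal W$, with expectation $\tilde{\mathbb E}$ and mean $\tilde\chi$. The blocks are independent under $\tilde\mu$.

The log-Laplace transform of a uniform block has gradient zero and Hessian $I$ at the origin, and its third derivatives are uniformly bounded. Taylor's theorem on each block gives
$$\|\tilde\chi-w\|\le C\|w\|_4^2\le C,\qquad\text{and hence}\qquad\|G\tilde\chi\|\le C.$$
Put $y=\chi-\tilde\chi$. Hoeffding's lemma on each block gives
$$\tilde{\mathbb E}\,e^{\langle v,y\rangle}\le e^{7\|v\|^2/2}\qquad\text{for all }v.\tag{15}$$

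Write $G=G'+G''$, where $G'$ is the block-diagonal part. Up to an additive constant, $\frac12\chi^\top G\chi$ equals $Q=Q_1+Q_2+Q_3$, where
$$Q_1=\langle G\tilde\chi,y\rangle,\qquad Q_2=\tfrac12\big(y^\top G'y-\tilde{\mathbb E}\,y^\top G'y\big),\qquad Q_3=\tfrac12y^\top G''y.$$
Since $\tilde{\mathbb E}Q=0$, Jensen's inequality gives $\mu/\tilde\mu\le e^{2-Q}$.

We claim that $\tilde{\mathbb E}e^{-6Q_i}\le C$ for each $i$. For $Q_1$ this follows from (15). The variable $Q_2$ is a sum of independent centred terms whose squared ranges sum to at most $C\|G'\|_F^2$, so Hoeffding's lemma applies.

For $Q_3$ we follow the proof of the Hanson–Wright inequality (Vershynin, 2018, Chapter 6). Let $y'$ be an independent copy of $y$, and let $A$ be a uniformly random set of blocks. Then
$$y^\top G''y=4\,\mathbb E_A[y_A^\top G''y_{A^c}].$$
For fixed $A$, the term inside has the law of $y_A^\top G''y'_{A^c}$, which is a conditional expectation of $y^\top G''y'$. Two applications of Jensen's inequality give the first bound below. For the second, use (15) to replace $y$ and $y'$ in turn by Gaussian vectors of covariance $7I$:
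$$\tilde{\mathbb E}e^{-6Q_3}\le\tilde{\mathbb E}e^{-12y^\top G''y'}\le\prod_j(1-84^2s_j^2)^{-1/2}\le C.$$
Here $s_j$ are the singular values of $G''$, and $\sum_js_j^2\le200^{-2}$.

Hölder's inequality now gives $\tilde{\mathbb E}(\mu/\tilde\mu)^2\le C$. By Cauchy–Schwarz and (15),
$$\mathbb E_\mu\langle v,y\rangle^2\le C\big(\tilde{\mathbb E}\langle v,y\rangle^4\big)^{1/2}\le C\|v\|^2.$$
The lemma follows from $\|\tilde\chi-w\|\le C$. ∎
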